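# Frequent-Itemset Mining using Short Buckets: Delay $(s+\ell)^{1+\eta}\,\mathrm{polylog}\,N$ after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard worst-case bounds for frequent itemset mining pay for a scan of the database with every itemset reported. We show that this is unnecessary. Let $N$ be the size of the database, $\ell$ the maximum transaction length, and $s$ the minimum support, counted in transactions. For every fixed $\eta>0$, we give a deterministic algorithm that, after polynomial preprocessing, lists all frequent itemsets and their supports with delay $O((s+\ell)^{1+\eta}\log^4N)$. It uses polynomial space. The degrees of both polynomials depend on $\eta$. If a relative tolerance $\varepsilon$ on the threshold and a failure probability $\delta$ are allowed, then $s+\ell$ can be replaced by $\varepsilon^{-2}(\ell+\log(N/\delta))$, whatever the threshold. The main tool is a counting lemma about the buckets of the Hamming locality-sensitive hash. We also prove that an exponent below $1$ on $s+\ell$ would give a polynomial speedup over exhaustive search for $h$-Orthogonal Vectors, for all large $h$.

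## 1 Introduction

Frequent itemsets are the starting point for association rule mining and many related tasks [1]. A database consists of $n$ transactions, each a set of at most $\ell$ out of $m$ items. Given a threshold $\theta$, the task is to list every set of items that occurs in at least $s=\lceil\theta n\rceil$ transactions. The number $F$ of such itemsets can be exponential in the size $N$ of the database, so the natural measure of an algorithm is the time it spends per itemset.

Apriori [1] and its depth-first successors [10,18,19] extend a frequent itemset by one item at a time. This has two costs. An itemset may have about $m$ candidate extensions, all of them infrequent. Each candidate may also have to be checked against about $n$ transactions. The usual guarantee is therefore $O(N)$ time per frequent itemset, which is $O(nm)$ on dense data.

Bera and Pratap [2] asked whether locality-sensitive hashing (LSH) can remove these costs. Their LSH-Apriori rejects many clearly infrequent candidates after reading only part of the data. It still reads all $n$ transactions for each itemset it reports, and hashing does not separate candidates near the threshold from frequent ones.

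A frequent itemset, together with the names of $s$ transactions containing it, takes at most $s+\ell$ words to write down. We ask whether it can be found in about that much time.

### 1.1 Our contribution

We answer this question affirmatively, allowing polynomial preprocessing. No assumption is made on the data. Throughout, $\eta>0$ and the integer $c\ge1$ are arbitrary constants.

- **Exact mining (Theorem 8).** After $N^{O_\eta(1)}$ preprocessing time, all frequent itemsets and their exact supports can be listed with delay $O((s+\ell)^{1+\eta}\log^4N)$. The algorithm is deterministic and uses polynomial space. Apart from $s$ and $\ell$, the database affects the delay only through the logarithm.
- **Mining with tolerance (Corollary 9).** For constant $\theta$, the number $s$ is itself of order $n$. If itemsets with support between $(1-\varepsilon)s$ and $s$ may also be reported, then $s+\ell$ can be replaced by $\varepsilon^{-2}(\ell+\log(n/\delta))$. The whole output is correct with probability at least $1-\delta$, and the delay does not depend on $\theta$.
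- **A combinatorial algorithm (Theorem 6).** Theorem 8 uses fast matrix multiplication and a preprocessing polynomial of large degree, so it improves the total time only when $F$ is large. A simpler algorithm takes total time $O(n^{1+1/c}\ell^{c+1}+Fs\,\ell^{4c+4})$. For short transactions and small $s$, this is close to the size of the input plus the size of the output.
- **A barrier (Theorem 10).** Even computing $F$ in time $N^{O(1)}+O(F(s+\ell)^{1-\eta})$ would give a polynomial speedup over exhaustive search for $h$-Orthogonal Vectors, for all large $h$.

We use the same Hamming hash functions as LSH-Apriori, but we use them to choose the order of the search, and never to discard a candidate. This is why the exact algorithms have no false negatives. The central fact is Lemma 5: every itemset whose support is well above $s$ lies in a hash bucket with few items, apart from exceptions that form a tiny fraction of the output.

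### 1.2 Related work

Conditional databases and the merging of equal transactions are standard in FP-growth [10] and LCM [18]. Gunopulos et al. [9] showed that a miner which can only ask whether an itemset is frequent must query the entire negative border. Our algorithms read the transactions directly.

The closest result is due to Capelli and Strozecki [5], who enumerate the models of a monotone DNF with delay independent of its number of terms. Up to complementation, this is the case $s=1$ of our problem. They obtain delay $O(m^2)$ in exponential space. They also obtain logarithmic average delay in polynomial space, when solutions need not be written out in full. For general $s$, the natural DNF has $\binom ns$ terms. Our Lemma 2 adapts their idea of charging distinct terms to solutions.

Comin and Rizzi [7] process many nodes of a search tree with one rectangular matrix product. Lemma 3 applies this idea to Apriori. Used on the whole database, it gives $(n+m)^{1+\eta}$ time per itemset. Our main task is to replace $n+m$ by $s+\ell$. The conversion of amortized time into delay by buffering is standard [7,17].

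The sampling step in Corollary 9 is known [6,14,16]. The sample has order $\ell/(\varepsilon^2\theta)$ transactions, so scanning it for every itemset still costs a factor $1/\theta$. Theorem 8 removes this factor.

Shah and Meinshausen [15] find patterns by intersecting random transactions. The moment count in Lemma 5 is of the kind used in dependent random choice [8]. Theorem 10 follows the approach of Karthik and Manurangsi [12] and Bukh et al. [4], who penalize tuples that take two elements from the same list.

### 1.3 Organization of the paper

Section 2 fixes notation and states the result on matrix multiplication that we use. Section 3 develops the components of our algorithm, which we call Bucket-Apriori. Section 4 assembles them and states the main results, and Section 5 concludes. Full proofs are in the Appendix.

## 2 Background

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
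| $\mathcal D$ | Database $T_1,\dots,T_n$ | $m$ | Number of items |
| $N$ | $n+\sum_j\lvert T_j\rvert$ | $\ell$ | $\max(2,\max_j\lvert T_j\rvert)$ |
| $s$ | Minimum support, $1\le s\le n$ | $w$ | $s+\ell$ |
| $\mathrm{supp}(X)$ | Number of $j$ with $X\subseteq T_j$ | $F$ | Number of frequent itemsets |

Transactions are sorted lists of items from $\{1,\dots,m\}$ and may repeat. We assume that $N\ge2$ and that every item occurs, so $n,m,s,\ell\le N$. An itemset $X$ is *frequent* if $\mathrm{supp}(X)\ge s$. The empty itemset is included. To *mine* a database is to output each frequent itemset once, with its support.

We write $X+x$ for $X\cup\{x\}$. We write $U_X$ for the set of items larger than every item of $X$.

The model is the word RAM with $O(\log N)$-bit words. The *delay* is the maximum time, after preprocessing, until the next output or termination. Hidden constants may depend on the fixed parameters $\eta,\gamma,c,h$.

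### 2.1 Hash buckets

The Hamming LSH [11] picks $t$ transactions and maps an item to the $t$ bits recording which of them contain it. We only need the items that hash to the all-ones string.

**Definition 1 (Bucket).** For $\tau=(j_1,\dots,j_t)\in\{1,\dots,n\}^t$, the *bucket* of $\tau$ is $I_\tau=T_{j_1}\cap\dots\cap T_{j_t}$. Given an integer $k\ge1$, a bucket is *short* if it has at most $2k$ items, and *long* otherwise.

An itemset $X$ is contained in $I_\tau$ for exactly $\mathrm{supp}(X)^t$ tuples $\tau$.

### 2.2 Conditional databases

**Definition 2 (Class).** For disjoint itemsets $X$ and $U$, the *class* $[X,U]$ is $\{X\cup Z: Z\subseteq U\}$. Its *conditional database* $\mathcal D[X,U]$ has one transaction $T_j\cap U$ for each $j$ with $X\subseteq T_j$.

The support of $Z\subseteq U$ in $\mathcal D[X,U]$ equals the support of $X\cup Z$ in $\mathcal D$. So we can mine a class by mining its conditional database and adding $X$ to each output, at a cost of $O(\ell)$ per output. Classes with infrequent $X$ are skipped. Our bounds remain valid when $n,m,\ell,N$ are only upper bounds, so we may keep their original values for conditional databases.

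### 2.3 Rectangular matrix multiplication

**Theorem 1 (Lotti and Romani [13]).** *For every $\gamma>0$ there is an integer $b\ge1$ such that a $d^b\times d$ matrix and a $d\times d$ matrix over $\mathbb Q$ can be multiplied with $O(d^{b+1+\gamma})$ arithmetic operations.*

The algorithm applies a fixed bilinear identity recursively. On $0/1$ matrices, after clearing denominators, it handles only $O(\log d)$-bit integers. Hence the same bound holds for its running time.

## 3 Bucket-Apriori

Two kinds of database are cheap to mine. Our plan is to partition the search space into classes of these two kinds.

The first kind has few items. Once equal transactions are merged, the number that remain can be charged to the output.

**Lemma 2 (Few items).** *A database with $n$ transactions and at most $u$ items, $u\ge1$, can be mined in time $O(nu+su^4F)$.*

The second kind has few transactions and a comparable number of items. Here the support counting of Apriori is a product of a tall matrix with a small one.

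**Lemma 3 (Few transactions).** *Let $0<\gamma\le1$, and let $b$ be as in Theorem 1. A database with at most $d$ transactions and at most $d$ items can be mined in time $O(d^{b+3}+d^{1+\gamma}F)$.*

The algorithm of Lemma 3 stores a whole level of itemsets. In Theorem 8 it is only run for polynomially many steps, so its addresses fit in a word.

To build a partition, we start from a list $\mathcal J$ of small sets, with repetitions allowed, and an integer $R\ge2$. Let $\mathcal J_X$ be the sublist of sets containing $X$. Algorithm 1 branches only on items that are unpopular in this sublist. The first call has $X=\emptyset$ and $U$ equal to the set of all items.

> **Algorithm 1: Split$(X,U)$**
>
> 1. If $\mathcal J_X$ is empty, report $[X,U]$ as an *outer* class and return.
> 2. Let $P$ be the set of items of $U$ that lie in more than $|\mathcal J_X|/R$ members of $\mathcal J_X$. Report $[X,P]$ as a *narrow* class.
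> 3. Write $U\setminus P=\{x_1,\dots,x_r\}$. For $i=1,\dots,r$, call Split$(X+x_i,\;U\setminus\{x_1,\dots,x_i\})$.

**Lemma 4 (Splitting).** *Suppose $\mathcal J$ has $J$ members, each with at most $L$ items, where $L\ge2$. Put $S=2J^{1+\log_RL}$. The classes reported by Algorithm 1 partition the family of all itemsets, and:*

*(a) every narrow class $[X,P]$ has $|P|\le RL$;*

*(b) no itemset in an outer class is contained in a member of $\mathcal J$;*

*(c) the sum of $|\mathcal J_X|$ over the narrow classes is at most $S$. There are at most $S$ narrow classes and at most $mS+1$ outer classes.*

*The narrow classes and their sublists can be found in time $O(m+LS)$. All classes can be found in time polynomial in $m$, $L$ and $S$.*

We will take $\mathcal J$ to be the list of short buckets. The narrow classes then suit Lemma 2. The next lemma shows that in the outer classes, itemsets of large support are rare.

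**Lemma 5 (Bucket lemma).** *Let $k,t\ge1$, and suppose every frequent itemset has at most $k$ items. Let $\mathcal E$ be the family of frequent itemsets contained in no short bucket. Then*
$$\sum_{X\in\mathcal E}\mathrm{supp}(X)^t\le m\,s^tF.$$

In particular, at most $mF/R^t$ itemsets of $\mathcal E$ have support above $Rs$. The reason is that a long bucket contains at least as many failed extensions as frequent itemsets, while a failed extension lies in fewer than $s^t$ buckets.

## 4 FI via buckets

### 4.1 Splitting on transactions

The simplest choice for $\mathcal J$ is the database itself. The outer classes then contain nothing frequent, and Lemma 2 handles the narrow classes.

**Theorem 6.** *For every integer $c\ge1$, a database can be mined deterministically, without fast matrix multiplication, in time $O(n^{1+1/c}\ell^{c+1}+Fs\,\ell^{4c+4})$.*

This already removes $n$ and $m$ from the cost of an itemset. To reach the sum $s+\ell$, we split a second time.

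### 4.2 Splitting on short buckets

Fix $\eta\in(0,1]$. Put $\gamma=\eta/4$, take $b$ from Theorem 1, and set
$$R=\lceil w^\gamma\rceil,\qquad t=1+\left\lceil\frac{2b+11}{\gamma}\right\rceil .$$
Then $2\le R\le\min(w,2w^\gamma)$, and $t$ depends only on $\eta$.

> **Algorithm 2: Core$(\mathcal D,k)$**
>
> 1. Run Algorithm 1 on the list of transactions, with $\ell$ in place of $R$. For the conditional database $\mathcal D'$ of each narrow class, do steps 2–4.
> 2. List the short buckets of $\mathcal D'$ by trying all $t$-tuples of its transactions. Run Algorithm 1 on this list, over the items of $\mathcal D'$, with parameter $R$.
> 3. Mine each resulting narrow class by Lemma 2.
> 4. For each resulting outer class $[X,U]$ with $X$ frequent, call Descend$(X,U)$.
>
> **Descend$(X,U)$**, with supports taken in $\mathcal D'$:
>
> - *Light call*, $\mathrm{supp}(X)\le Rs$. Delete the infrequent items from $\mathcal D'[X,U]$ and mine it by Lemma 3 with $d=Rw$.
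> - *Heavy call*, $\mathrm{supp}(X)>Rs$. Output $X$. Write $U=\{x_1,\dots,x_r\}$, and call Descend$(X+x_i,\{x_{i+1},\dots,x_r\})$ for each frequent $X+x_i$.

**Lemma 7.** *Algorithm 2 mines $\mathcal D$ correctly for every $k\ge1$. There is an integer $a_0\ge1$, depending only on $\eta$, such that if $F\le2^k$ then it runs in time $O(N^{a_0}+Fw^{1+\eta}k^4)$.*

**Overhead.** The two splittings take polynomial time. A heavy call may scan many transactions, and each light child of it pays the set-up cost of a matrix product. By Lemma 5, heavy calls are so rare that these costs total $O(F)$.

**Savings.** Every itemset not output by a heavy call is found in a class with at most $2kR$ free items, or in a class with at most $Rs$ transactions. In both cases its amortized cost is $O(w^{1+\eta}k^4)$.

### 4.3 Arbitrarily many itemsets

If $F$ is exponential, then Lemma 7 needs a large $k$. We avoid this by running Algorithm 2 under a time limit. Put
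$$B=N^{a_0+1},\qquad k=\lceil\log_2B\rceil,\qquad\Delta=w^{1+\eta}k^4 .$$
By Lemma 7 there is a limit $\Gamma=\Theta(B\Delta)$ such that Algorithm 2 mines any class with at most $B$ frequent itemsets within $\Gamma$ steps. This includes building the conditional database and writing the results. Bucket-Apriori is the call Visit$(\emptyset)$.

> **Algorithm 3: Visit$(X)$**
>
> 1. Run Core$(\mathcal D[X,U_X],k)$ for at most $\Gamma$ steps, holding back its output.
> 2. If it finishes, release its itemsets, with $X$ added, and return.
> 3. Otherwise discard them. Release $X$, and call Visit$(X+x)$ for every $x\in U_X$ such that $X+x$ is frequent.

Released itemsets pass through a buffer, which prints them at a steady rate.

**Theorem 8 (Main theorem).** *For every $\eta>0$ there are a constant $a$ and a deterministic algorithm with the following property. For any database and any minimum support $s$, after $O(N^a)$ preprocessing time, it lists every frequent itemset exactly once, with its support, with delay*
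$$O\big((s+\ell)^{1+\eta}\log^4N\big).$$
*It uses $O(N^a)$ space.*

Sampling reduces the minimum support to a number that does not depend on $\theta$. The sample may still be large, but its size affects only the preprocessing and the logarithmic factor.

**Corollary 9.** *Fix $\eta>0$. Let $\varepsilon,\delta\in(0,1)$ and $\lambda=\lceil8\varepsilon^{-2}(\ell+\ln(n/\delta))\rceil$. After preprocessing time polynomial in $N$, a randomized algorithm lists distinct itemsets with delay $O(\lambda^{1+\eta}\log^4N)$. With probability at least $1-\delta$, the list contains every itemset of support at least $s$, and none of support below $(1-\varepsilon)s$.*

### 4.4 A barrier at exponent one

An itemset can take $\ell$ words to print. To see whether the exponent of $s+\ell$ could be lowered apart from printing, we consider the easier task of computing $F$.

In *$h$-Orthogonal Vectors* we are given $h$ lists of $M$ vectors in $\{0,1\}^d$. The question is whether one vector can be chosen from each list so that their coordinatewise product is zero. Exhaustive search takes time $O(M^hd)$.

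**Theorem 10.** *Suppose that, for some $a\ge1$ and $\eta\in(0,1)$, the number $F$ can always be computed in time $O(N^a+F(s+\ell)^{1-\eta})$. Then for every integer $h\ge2a+1$, $h$-Orthogonal Vectors can be solved in time $O(M^{h-\eta}d^a)$.*

We know of no such algorithm for any $h$. The usual evidence against one was the Strong Exponential Time Hypothesis, for which refutations were announced in 2026 (see [3]). We therefore claim only the reduction. None of our results assumes a hardness hypothesis.

## 5 Conclusion

After polynomial preprocessing, frequent itemsets can be listed with delay $(s+\ell)^{1+\eta}$, up to logarithmic factors in $N$. With a constant relative tolerance and a small probability of failure, the dependence on $s$ disappears as well. The buckets of the Hamming hash make this possible by locating almost all itemsets of large support in advance.

We leave open whether the delay of Theorem 8 can be combined with near-linear preprocessing. It is also open whether a similar bound holds for closed itemsets or for sequential patterns.

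## Appendix

The *prefix tree* has the frequent itemsets as its nodes. The children of $X$ are the frequent sets $X+x$ with $x\in U_X$. The subtree rooted at $X$ consists of the frequent members of $[X,U_X]$, and we denote their number by $F_X$.

### Proof of Lemma 2

We traverse the prefix tree depth first. At node $X$ we hold $\mathcal D[X,U_X]$ as a list of distinct $u$-bit rows with multiplicities. Let $r_X\ge1$ be the number of rows. The multiplicities sum to $\mathrm{supp}(X)$.

The list at the root is built by radix sort in time $O(nu)$. For $x\in U_X$, we obtain the list for $X+x$ by selecting the rows containing $x$, restricting them to $U_{X+x}$, and merging equal rows by radix sort. This takes time $O(ur_X)$, so node $X$ costs $O(u^2r_X)$.

We claim that $r_X\le(1+us)F_X$. At most $F_X$ rows $Z$ have $X\cup Z$ frequent. For any other row $Z$, add the items of $Z$ to $X$ in increasing order, and stop at the first infrequent set. This set is $Y+x$, where $x$ is the last item added and $Y$ is a frequent member of $[X,U_X]$. There are at most $uF_X$ such pairs $(Y,x)$. Distinct rows giving the same pair come from distinct transactions containing $Y+x$, so there are fewer than $s$ of them. This proves the claim.

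Each frequent itemset lies in at most $u+1$ subtrees, so $\sum_XF_X\le(u+1)F$. Hence $\sum_Xu^2r_X=O(su^4F)$. ∎

### Proof of Lemma 3

Let $A$ be the transaction-by-item incidence matrix, padded with zeros to size $d\times d$. We build the prefix tree level by level. With each itemset $X$ we store the indicator vector of the transactions containing it. The product of this vector with $A$ has $\mathrm{supp}(X+x)$ in position $x$.

Divide a level into groups of $d^b$ itemsets, padding the last group with zero vectors. Multiply each group by $A$ using Theorem 1. The products identify all children and their supports. Each child and its vector are then written in time $O(d)$.

There are at most $d+1$ levels, and hence at most $F/d^b+d+1$ groups. The total time is
$$O\big((F/d^b+d+1)\,d^{b+1+\gamma}\big)=O(d^{1+\gamma}F+d^{b+3}).\qquad∎$$

### Proof of Lemma 4

A set $Z\subseteq U$ either lies in $P$, or contains some $x_i$ with a unique smallest index $i$. Thus $[X,U]$ is the disjoint union of $[X,P]$ and the classes passed to the recursive calls. The partition property follows by induction.

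The members of $\mathcal J_X$ contain at most $L|\mathcal J_X|$ occurrences of items. Each item of $P$ accounts for more than $|\mathcal J_X|/R$ of them. This gives (a). Every itemset in an outer class $[X,U]$ contains $X$, and $\mathcal J_X$ is empty. This gives (b).

For (c), assume $J\ge1$, since otherwise there is just one outer class. The children of a call satisfy
$$|\mathcal J_{X+x_i}|\le|\mathcal J_X|/R\qquad\text{and}\qquad\sum_i|\mathcal J_{X+x_i}|\le L|\mathcal J_X|.$$
By the first inequality, a call with a nonempty sublist has depth at most $\log_RJ$. By the second, the sublists at depth $i$ have total length at most $JL^i$. Their total length over all depths is therefore at most
$$J\sum_{i=0}^{\lfloor\log_RJ\rfloor}L^i\le2JL^{\log_RJ}=S.$$
Each call with a nonempty sublist reports one narrow class and has at most $m$ children. This bounds the numbers of classes.

For the running time, store sublists as lists of pointers. Keep the item counters and the membership marks for $U$ in global arrays, and restore them after use. Items that occur in no member of $\mathcal J_X$ lead only to outer classes, so they can be ignored when only narrow classes are wanted. Finding $P$ and all nonempty child sublists then takes time $O(L|\mathcal J_X|)$. Writing down the outer classes as well adds $O(m^2)$ for each call with a nonempty sublist. ∎

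### Proof of Lemma 5

Call a pair $(X,x)$ a *failure* if $X$ is frequent and $X+x$ is not. There are at most $mF$ failures. For a set of items $I$, let $K(I)$ be the family of frequent subsets of $I$. Let $e(I)$ be the number of failures with $X+x\subseteq I$.

Consider the pairs $(X,x)$ with $X\in K(I)$ and $x\in I\setminus X$. There are $\sum_{X\in K(I)}(|I|-|X|)$ of them. Every subset of a frequent set is frequent, so each $Y\in K(I)$ equals $X+x$ for exactly $|Y|$ of these pairs. The remaining pairs are the failures counted by $e(I)$. Hence
$$e(I)=\sum_{X\in K(I)}\big(|I|-2|X|\big).$$
If $|I|\ge2k+1$, then every term is at least $1$, so $e(I)\ge|K(I)|$.

An itemset $X\in\mathcal E$ lies in $I_\tau$ for $\mathrm{supp}(X)^t$ tuples $\tau$, and all these buckets are long. Therefore
$$\sum_{X\in\mathcal E}\mathrm{supp}(X)^t\le\sum_{\tau:\,I_\tau\text{ long}}|K(I_\tau)|\le\sum_\tau e(I_\tau)=\sum_{\text{failures }(X,x)}\mathrm{supp}(X+x)^t\le mFs^t.\qquad∎$$

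### Proof of Theorem 6

Apply Lemma 4 with $\mathcal J=\mathcal D$, $L=\ell$ and $R=\ell^c$, so that $S=2n^{1+1/c}$. Itemsets in outer classes have support $0$, so only the narrow classes are needed. They are found in time $O(\ell S)$, since $m\le n\ell$.

A narrow class $[X,P]$ has $|P|\le u:=\ell^{c+1}$. Its conditional database is obtained from $\mathcal J_X$ in time $O(u|\mathcal J_X|)$. We mine it by Lemma 2. The classes are disjoint, so the total time is $O(uS+su^4F)$. ∎

### Proof of Lemma 7

*Correctness.* The outer classes discarded in step 1 contain only itemsets of support $0$. Every other step either mines a class exactly or partitions it.

It remains to check that Lemma 3 applies in a light call. There the conditional database has at most $Rs$ transactions, and hence at most $Rs\ell$ occurrences of items. So at most $R\ell$ items are frequent. Both $Rs$ and $R\ell$ are at most $d=Rw$. None of this depends on $k$.

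From now on assume $F\le2^k$.

*Step 1.* By Lemma 4, this step takes polynomial time and gives at most $2n^2$ databases $\mathcal D'$. Each has at most $\ell^2\le w^2$ items, which we renumber consecutively. Let $F'$ be the number of frequent itemsets of $\mathcal D'$. These numbers sum to $F$. It therefore suffices to mine one $\mathcal D'$ in time
$$N^{O_\eta(1)}+O(F'w^{1+\eta}k^4).$$
All subsets of a frequent itemset are frequent, and $F'\le2^k$. Hence every frequent itemset of $\mathcal D'$ has at most $k$ items.

*Step 2.* There are $J\le n^t$ short buckets, each with at most $L=\min(2k,\ell)$ items. Since $2\le L\le w$ and $R\ge w^\gamma$, we have $\log_RL\le1/\gamma$. So Lemma 4 applies with
$$S\le2n^{t(1+1/\gamma)}.$$
All classes and their conditional databases are thus built in time $N^{O_\eta(1)}$. The exponent does not depend on $k$.

*Step 3.* Apply Lemma 2 with $u=RL\le\min(2kR,w^2)$. The terms $O(nu)$ sum to $N^{O_\eta(1)}$. The remaining cost per itemset is
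$$O(sR^4k^4+\ell)=O(w^{1+4\gamma}k^4)=O(w^{1+\eta}k^4).$$

*Step 4, light calls.* We have $d=Rw\le w^2$ and $d=O(w^{1+\gamma})$. By Lemma 3, a light call has a set-up cost of $O(w^{2b+6})$, which also covers the deletion of items. Its further cost per itemset is $O(w^{(1+\gamma)^2})=O(w^{1+\eta})$.

Only polynomially many light calls are made directly by step 4, so their set-up costs sum to $N^{O_\eta(1)}$. We charge the set-up cost of every other light call to its heavy parent.

*Step 4, heavy calls.* A heavy call at $X$ builds at most $w^2$ conditional databases, each in time $O(\ell\,\mathrm{supp}(X)+w^2)$. It is also charged for at most $w^2$ light children. Its total cost is $O(w^{2b+8}\,\mathrm{supp}(X))$.

Different heavy calls have different sets $X$. Each of these sets is frequent and lies in an outer class, so it belongs to $\mathcal E$ by Lemma 4(b). Since $\mathrm{supp}(X)>Rs$, Lemma 5 applied to $\mathcal D'$ gives
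$$\sum_{X\text{ heavy}}\mathrm{supp}(X)\le\frac{\sum_{X\in\mathcal E}\mathrm{supp}(X)^t}{(Rs)^{t-1}}\le\frac{w^2sF'}{R^{t-1}}\le w^{3-\gamma(t-1)}F'\le w^{-2b-8}F'.$$
The last inequality is the choice of $t$. All heavy calls together therefore cost $O(F')$. ∎

### Proof of Theorem 8

We may assume that $\eta\le1$ is rational. By Lemma 7 and induction on the prefix tree, Visit$(X)$ releases each frequent member of $[X,U_X]$ exactly once. Say that a call *aborts* if it reaches step 3. An aborting call at $Y$ has $F_Y>B$.

*Few calls abort.* Let $Y+x$ be a child of $Y$. If $Z$ is in the subtree of $Y+x$, then both $Z$ and $Z\setminus\{x\}$ are in the subtree of $Y$. All these sets are distinct, so
$$F_Y\ge2F_{Y+x}.$$
Fix a node $X$ and an integer $i\ge0$. Consider the nodes $Y$ in the subtree of $X$ with $2^iB<F_Y\le2^{i+1}B$. By the inequality above, none is a proper ancestor of another. Their subtrees are disjoint, so there are at most $F_X/(2^iB)$ of them. Summing over $i$, at most $2F_X/B$ calls abort during Visit$(X)$.

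*The cost of a complete call.* An aborting call does $O(\Gamma+mN)=O(B\Delta)$ work of its own. So the aborting calls cost $O(F_X\Delta)$ in total.

A call at $Y$ that does not abort costs $O(N^{a_0}+F_Y\Delta)$. For $F_Y\le B$ this is Lemma 7. For $F_Y>B$ it follows from the time limit. These calls have disjoint subtrees, and there are at most $1+2mF_X/B$ of them. Since $mN^{a_0}\le B$, the call Visit$(X)$ and all its descendants take time
$$O(N^{a_0}+F_X\Delta).\tag{1}$$

*The cost of an interval.* Consider any interval of the execution during which $j$ itemsets are released. At most $2(\ell+1)$ calls are on the stack at its beginning or at its end. Each does $O(B\Delta)$ work of its own.

Every other step of the interval belongs to the execution of a child of one of these calls, where that execution, with all its descendants, lies inside the interval. There are at most $2(\ell+1)m$ such children, and together they release at most $j$ itemsets. By (1), the interval has length
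$$O(\ell B\Delta+\ell mN^{a_0}+j\Delta)=O((\ell B+j)\Delta).\tag{2}$$

*Delay.* Put $Q=\ell B$. By (2) there is a constant $C$ such that, from any point, the search releases $Q$ more itemsets or terminates within $CQ\Delta$ steps.

As preprocessing, run the search until it has released $Q$ itemsets or terminated, and store this batch. Then print the stored itemsets one at a time. After each one, advance the search by $\lceil C\Delta\rceil$ steps, pausing it once a new batch of $Q$ itemsets is stored. When the old batch is exhausted, either the new batch is full or the search has ended. Continue with the new batch in the same way.

Printing an itemset takes time $O(\ell)$, so the delay is $O(\Delta)=O(w^{1+\eta}\log^4N)$. The preprocessing takes time $O(Q\Delta)$, which is polynomial in $N$. The memory holds the stack, two batches, and one run of Algorithm 2 of at most $\Gamma$ steps. This is also polynomial in $N$. ∎

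### Proof of Corollary 9

Note that $\ell\le\lambda$. If $s\le\lambda$, apply Theorem 8 directly. Otherwise keep each transaction independently with probability $\lambda/s$. Apply Theorem 8 to the sample, with minimum support $s'=\lceil(1-\varepsilon/2)\lambda\rceil\le\lambda$. If fewer than $s'$ transactions are kept, output nothing. The delay is as claimed.

Let $G_X$ be the support of $X$ in the sample. If $\mathrm{supp}(X)\ge s$, then $G_X$ stochastically dominates a binomial variable of mean $\lambda$. The Chernoff bound gives
$$\Pr[G_X<(1-\varepsilon/2)\lambda]\le e^{-\varepsilon^2\lambda/8}.$$
If $\mathrm{supp}(X)<(1-\varepsilon)s$, then $\mu=\mathbb E[G_X]<(1-\varepsilon)\lambda$. Bernstein's inequality gives
$$\Pr[G_X\ge(1-\varepsilon/2)\lambda]\le\exp\left(-\frac{(\varepsilon\lambda/2)^2}{2(\mu+\varepsilon\lambda/6)}\right)\le e^{-\varepsilon^2\lambda/8}.$$
Itemsets of support $0$ are never reported, and at most $n2^\ell$ itemsets have positive support. So the probability of any error is at most $n2^\ell e^{-\varepsilon^2\lambda/8}\le\delta$. ∎

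### Proof of Theorem 10

By repeating vectors, assume $M=2^\beta$ with $\beta\ge1$. Index the vectors of list $i$ as $z_{i,v}$, for $v\in\mathbb F_2^\beta$. The items are the pairs $(i,v)$. A *transversal* is an itemset with exactly one item from each list.

*Test transactions.* For each coordinate $p$ and each $i\in\{1,\dots,h\}$, create one transaction containing:

- the items $(i',v)$ with $i'<i$ and $z_{i',v}[p]=1$;
- the items $(i,v)$ with $z_{i,v}[p]=0$;
- all items $(i',v)$ with $i'>i$.

A transversal lies in this transaction exactly when $i$ is the first list whose chosen vector is $0$ at $p$. So a transversal lies in at most $d$ test transactions, with equality exactly when its vectors are orthogonal.

*Guard transactions.* Let $W=hd+1$. For each nonzero $y\in\mathbb F_2^\beta$ and each $\sigma\in\mathbb F_2^h$, add $W$ copies of
$$\{(i,v):\langle y,v\rangle=\sigma_i\}.$$

Let $X$ be an itemset meeting $j$ lists. Let $V$ be the span of all differences $v-v'$ such that $(i,v),(i,v')\in X$ for some $i$, and let $\rho=\dim V$. Then $X$ lies in the transaction of $(y,\sigma)$ exactly when $y\perp V$ and $j$ coordinates of $\sigma$ take values determined by $y$ and $X$. So $X$ lies in $Wg(X)$ guard transactions, where
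$$g(X)=2^{h-j}\,(M2^{-\rho}-1).$$

Since $M-1$ is odd, $g(X)=M-1$ holds exactly when $j=h$ and $\rho=0$, that is, when $X$ is a transversal.

If $g(X)\ge M$, then $2^{h-j-\rho}>1$, so $j+\rho\le h-1$. Such an $X$ is determined by one item from each list it meets, a basis of $V$, and a subset of the resulting $j2^\rho$ items. Hence there are $O(M^{h-1})$ such itemsets.

*The threshold.* Put $s=W(M-1)+d$. There are fewer than $W$ test transactions. So the itemsets of support exactly $s$ are the orthogonal transversals, and the itemsets of support above $s$ are those with $g(X)\ge M$.

Run the assumed algorithm with minimum support $s$, and again with $s+1$. The two counts differ exactly when an orthogonal choice exists. If none exists, both counts are $O(M^{h-1})$. Since $N=O(M^2d)$ and $s+\ell=O(Md)$, both runs then finish within
$$O\big((M^2d)^a+M^{h-1}(Md)^{1-\eta}\big)=O(M^{h-\eta}d^a)$$
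steps, where we used $h\ge2a+1$. We answer "yes" if a run exceeds this limit or the counts differ, and "no" otherwise. ∎
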